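# GENERIC STABILITY OF CONVEX SEMI-INFINITE VECTOR OPTIMIZATION PROBLEMS IN BANACH SPACES: A COMPACT OPERATOR CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study convex semi-infinite vector optimization problems on a bounded closed convex set with nonempty interior in a Banach space $X$. The objectives are uniformly continuous and take values in a Banach space $Y$ ordered by a normal cone. This cone and the constraint cone have interior points, and all data are perturbed uniformly. We prove that the weakly efficient solution mapping is upper semicontinuous at a dense set of problems if and only if every bounded linear operator from $X$ to $Y$ is compact. In that case most problems, in the sense of Baire category, have a nonempty compact solution set, and most are stable if $X$ is reflexive. Otherwise upper semicontinuity fails on a nonempty open set. For $X=\ell_p$ and $Y=\ell_r$, with $1<p<\infty$ and $1\le r<\infty$, most problems are therefore stable exactly when $r<p$. Without the operator condition, most problems are still essential if $X$ is reflexive, and Hausdorff stable if $X$ is superreflexive.

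**Key words:** *generic stability, semi-infinite vector optimization, weakly efficient solution mapping, cone-convex mapping, compact operator*

**Mathematics Subject Classification:** *90C29; 90C34; 49K40; 46B28*

## 1 Introduction

The data of a semi-infinite optimization problem are rarely known exactly, so one needs to know how the solutions react to errors. In vector optimization this question concerns a whole set of solutions. Chuong et al. [3] gave conditions for the semicontinuity of the Pareto solution mapping under functional perturbations. Fan et al. [7] studied the upper semicontinuity of the weakly efficient solution mapping.

Since individual problems can be unstable, one asks whether most problems are stable. This approach goes back to Fort [10]. It was applied to vector problems by Yu [18] and by Xiang and Zhou [17], and to set-valued problems by Long et al. [13]. Fan et al. [8] proved that stable convex semi-infinite vector problems are dense in the Euclidean setting. Long, Peng, Sun and Li [14] considered nonconvex objectives with values in a Banach space. Their decision set is norm compact, which excludes balls of infinite-dimensional spaces.

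Scalar convex problems are generically well posed without compactness; see Ioffe et al. [11]. For vector problems, the variational principles of Finet et al. [9] and the density theorems of Rocca [16] also dispense with compactness, but they control one solution at a time. This leaves the following question: for which decision spaces $X$ and objective spaces $Y$ is the *entire* solution set of most convex problems stable?

We work on a bounded closed convex set with nonempty interior, with uniformly continuous objectives, cones with interior points, and a normal ordering cone in $Y$. In this setting, generic upper semicontinuity is equivalent to a linear condition: *every bounded linear operator from $X$ to $Y$ is compact*. For reflexive $X$ the same condition is equivalent to generic stability, which answers the question for these spaces. The condition does not involve the cones, and it can hold when both spaces are infinite dimensional. The main step transfers compactness from linear operators to convex mappings: under this condition, finitely many feasible points dominate all the others up to any prescribed error.

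Section 2 fixes the setting and treats perturbations of the constraints. Section 3 proves the transfer theorem and a criterion for generic well-posedness on a fixed feasible set. Section 4 contains the main result, Theorem 4.2, and describes the weaker forms of stability that survive when the operator condition fails.

## 2 Preliminaries

Throughout, $X$, $Y\ne\{0\}$ and $Z$ are real Banach spaces, $B_X$ is the closed unit ball, and $L(X,Y)$ is the space of bounded linear operators. The set $A\subset X$ is bounded, closed and convex, with nonempty interior. After a translation and a dilation we may assume that $B_X\subset A\subset RB_X$. The cones $C\subset Y$ and $K\subset Z$ are closed and convex, with nonempty interiors. We write $\le$ for $\le_C$ and assume that $C$ is *normal*, that is, its order intervals are bounded.

Fix $e\in\operatorname{int}C$ and let
$$\Lambda=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}.$$
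This set is nonempty and weak\* compact. We give $Y$ the equivalent norm whose unit ball is $[-e,e]$. Then
$$\|y\|\le r\iff -re\le y\le re\iff |\lambda(y)|\le r\ \text{ for all }\lambda\in\Lambda. \tag{2.1}$$

Let $T$ be a nonempty compact Hausdorff space. We consider the problem
$$\text{(SIVP)}\qquad \operatorname{Min}_C f(x)\quad\text{s.t.}\quad g(x,t)\le_K b(t)\ \ (t\in T),\quad x\in A.$$
Let $\mathcal F$ be the set of uniformly continuous $C$-convex mappings $f:A\to Y$. These mappings are bounded. Let $\Theta$ be the set of pairs $\sigma=(g,b)$ in which $b:T\to Z$ is continuous, $g:A\times T\to Z$ is bounded, and each $g(\cdot,t)$ is $K$-convex and $K$-lower semicontinuous. The last condition means that, for each $x_0\in A$ and $\varepsilon>0$, we have $g(x,t)\in g(x_0,t)+\varepsilon B_Z+K$ for $x$ near $x_0$.

As in [14], we use the metric
$$\rho\big((f,g,b),(f',g',b')\big)=\|f-f'\|_\infty+\|g-g'\|_\infty+\|b-b'\|_\infty .$$
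All the defining properties pass to uniform limits, so $\mathcal F\times\Theta$ is complete. The feasible set $F(\sigma)$ is closed and convex. Put
$$M=\{(f,\sigma)\in\mathcal F\times\Theta:F(\sigma)\neq\emptyset\}.$$
For $\pi=(f,\sigma)\in M$, the weakly efficient solution set is
$$\Gamma(\pi)=\{x\in F(\sigma):f(y)-f(x)\notin-\operatorname{int}C\ \text{ for all }y\in F(\sigma)\}.$$

**Definition 2.1.** Let $\pi\in M$.

(i) $\Gamma$ is *upper semicontinuous* at $\pi$ if every open set containing $\Gamma(\pi)$ contains $\Gamma(\pi')$ for all $\pi'$ near $\pi$.

(ii) $\pi$ is *essential* if $\Gamma(\pi)\neq\emptyset$ and every open set meeting $\Gamma(\pi)$ meets $\Gamma(\pi')$ for all $\pi'$ near $\pi$.

(iii) $\pi$ is *stable* if both (i) and (ii) hold.

(iv) $\pi$ is *Hausdorff stable* if $\Gamma$ has nonempty values near $\pi$ and is continuous at $\pi$ for the Hausdorff distance.

A property holds for *most* problems if it holds on a dense $G_\delta$ subset of $M$.

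By a *pair* $(f,F)$ we mean an objective $f\in\mathcal F$ together with a nonempty closed convex set $F\subset A$. Each $\pi\in M$ determines a pair. For $x\in F$ and $\delta\ge0$, define
$$\gamma(x)=\sup\{r\in\mathbb R:f(y)+re\le f(x)\text{ for some }y\in F\},$$
$$\Gamma_\delta=\{x\in F:\gamma(x)\le\delta\},\qquad D_\delta(x)=\{y\in F:f(y)\le f(x)+\delta e\}.$$
Thus $\Gamma_0$ is the weakly efficient solution set. The definitions give
$$0\le\gamma(x)\le\lambda f(x)-\inf_F\lambda f\quad(\lambda\in\Lambda),\qquad \gamma(y)\le\gamma(x)+\delta\quad(y\in D_\delta(x)). \tag{2.2}$$
In particular, $\gamma$ is continuous and $\inf_F\gamma=0$. Comparing $x$ with a midpoint shows that, for $x\in\Gamma_\delta$ and $y\in D_\delta(x)$,
$$f\Big(\frac{x+y}2\Big)\le\frac{f(x)+f(y)}2-ae\quad\Longrightarrow\quad a\le\frac{3\delta}2. \tag{2.3}$$
Finally, put
$$\omega_\delta(f,F)=\sup\{\|x-y\|:x\in\Gamma_\delta,\ y\in D_\delta(x)\},\qquad \omega(f,F)=\inf_{\delta>0}\omega_\delta(f,F).$$

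**Definition 2.2.** The pair $(f,F)$ is *well posed* if every sequence $(x_n)$ in $F$ with $\gamma(x_n)\to0$ has a convergent subsequence. A set $E\subset F$ is *$\delta$-dominating* if it meets $D_\delta(x)$ for every $x\in F$.

A well-posed pair has a nonempty compact solution set. Finite $\delta$-dominating sets are an additive version of the approximate Pareto sets of [15].

We use the following classical theorems.

**Lemma 2.3.**

(i) (Ekeland [6]) *Let $\varphi$ be continuous and bounded below on a closed set $E\subset X$. For $u\in E$ and $\kappa>0$, there is $v\in E$ with $\varphi(v)\le\varphi(u)$ that minimizes $\varphi+\kappa\|\cdot-v\|$ on $E$.*

(ii) (Bessaga–Pełczyński [5, Chapter V]) *Suppose that $Y$ contains no isomorphic copy of $c_0$. If the sums $\sum_{j\le n}\pm y_j$ are bounded uniformly in $n$ and the signs, then $\sum y_j$ converges.*

(iii) (Josefson–Nissenzweig [5, Chapter XII]) *If $\dim X=\infty$, then $X^*$ contains a weak\* null sequence of unit vectors.*

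(iv) (Troyanski; Enflo; see [4]) *For an equivalent norm $N$ on $X$, put*
$$\Delta(x,y)=\tfrac12N(x)^2+\tfrac12N(y)^2-N\big(\tfrac{x+y}2\big)^2.$$
*If $X$ is reflexive, $N$ can be chosen so that $\Delta(x,y_n)\to0$ implies $y_n\to x$. If $X$ is superreflexive, $N$ can be chosen so that $\Delta(x_n,y_n)\to0$ implies $x_n-y_n\to0$ for bounded sequences.*

Given two pairs and $\delta>0$, call $x\in F$ and $x'\in F'$ *partners* if $\|x-x'\|\le\delta$ and $\|f(x)-f'(x')\|\le\delta$. The pairs are *$\delta$-close* if every point of $F$ and of $F'$ has a partner. In that case, (2.1) gives for partners $x,x'$ and $y,y'$
$$|\gamma(x)-\gamma'(x')|\le2\delta,\qquad y'\in D'_s(x')\Longrightarrow y\in D_{s+2\delta}(x), \tag{2.4}$$
where primes refer to $(f',F')$. Consequently,
$$\omega_\delta(f',F')\le\omega_{3\delta}(f,F)+2\delta. \tag{2.5}$$

Let $M_0$ consist of the problems satisfying the Slater condition: there are $\hat x\in A$ and $r>0$ with $g(\hat x,t)-b(t)+rB_Z\subset-K$ for all $t\in T$.

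**Lemma 2.4.** *The set $M_0$ is a Baire space and is open and dense in $M$. If $\pi\in M_0$ and $\delta>0$, all problems sufficiently near $\pi$ are $\delta$-close to it. Hence $\{\pi\in M_0:\omega(\pi)<\varepsilon\}$ is open for every $\varepsilon>0$.*

*Proof.* The set $M_0$ is open in the complete space $\mathcal F\times\Theta$. It is dense in $M$, since adding any $k\in\operatorname{int}K$ to $b$ makes a feasible point a Slater point.

Write $G=g-b$ and $G'=g'-b'$. Let $0<s<1$ and $\rho(\pi,\pi')\le sr$, and put $x_s=(1-s)x+s\hat x$. If $x\in F(\sigma)$, then
$$G'(x_s,t)\in(1-s)G(x,t)+s\big(G(\hat x,t)+rB_Z\big)-K\subset-K.$$
If $x\in F(\sigma')$, then
$$G(x_s,t)\in(1-s)G'(x,t)+s\big(G(\hat x,t)+rB_Z\big)-K\subset-K.$$
Thus $x\mapsto x_s$ maps each feasible set into the other and moves points by at most $2Rs$. The uniform continuity of $f$ gives $\delta$-closeness for small $s$. The last assertion follows from (2.5). □

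**Remark 2.5.** Some constraint qualification is needed even in dimension one. Take $A=[-1,1]$, $f(x)=-x$, $g=b=0$ and $g_n(x,t)=x/n$, with the usual orders. The solution set is $\{1\}$ for $g$ and $\{0\}$ for every $g_n$. Thus Lemma 3.4 and Theorem 4.2 of [14], which assert semicontinuity at every feasible problem, need an additional hypothesis. We do not use them.

## 3 Existence of Finite Dominating Sets and Weakly Efficient Solutions

We begin with operator subgradients. Their existence for cones in which bounded monotone nets converge belongs to the classical theory of convex operators; see Borwein [2]. We include a proof, based on the usual minimality argument for the Hahn–Banach theorem.

**Lemma 3.1.** *Suppose that $Y$ contains no copy of $c_0$. Let $U\subset X$ be open and convex, let $h:U\to Y$ be bounded and $C$-convex, and let $x\in U$. Then some $S\in L(X,Y)$ satisfies*
$$h(x)+S(y-x)\le h(y)\qquad(y\in U).$$

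*Proof.* Let $(y_n)$ be a bounded decreasing sequence in $Y$. The differences $y_n-y_{n+1}$ lie in $C$, and their signed partial sums lie in a fixed order interval. By Lemma 2.3(ii), $(y_n)$ converges. Every bounded decreasing net converges as well, since otherwise we could extract a decreasing sequence that is not Cauchy. The limit is a lower bound of the net because $C$ is closed.

For small $d$, the quotients $(h(x+sd)-h(x))/s$, $0<s\le1$, decrease as $s\downarrow0$. They lie between $h(x)-h(x-d)$ and $h(x+d)-h(x)$. Their limits therefore define a sublinear mapping $q_0:X\to Y$ with $\|q_0(d)\|\le c\|d\|$ for some $c$. Moreover, $q_0(y-x)\le h(y)-h(x)$ for $y\in U$.

Every sublinear $q\le q_0$ satisfies $-q_0(-d)\le q(d)\le q_0(d)$, and hence $\|q(d)\|\le c\|d\|$. A chain of such mappings has its pointwise limit as a sublinear lower bound. By Zorn's lemma there is a minimal one, say $q$.

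Fix $d\in X$. The expression $q(w+sd)-sq(d)$ decreases in $s\ge0$ and lies between $-q(-w)$ and $q(w)$. Its limit as $s\to\infty$ is sublinear in $w$, so it equals $q(w)$ by minimality. Taking $s=1$ gives $q(w)+q(d)\le q(w+d)$. Hence $q$ is linear, and we take $S=q$. □

The next theorem passes from linear operators to convex mappings. It uses the following hypothesis on $F$:

**(H)** $F$ has an interior point, or $X$ is separable, or $Y$ contains no copy of $c_0$.

**Theorem 3.2.** *Let $F\subset A$ be nonempty, closed and convex, and assume (H). Suppose that $S(F)$ is relatively compact for every $S\in L(X,Y)$. Then, for every $f\in\mathcal F$ and $\delta>0$, the pair $(f,F)$ has a finite $\delta$-dominating set.*

*Proof.* We distinguish two cases.

*Case 1: $Y$ contains a copy of $c_0$.* A weak\* null sequence $(p_n)$ in $X^*$ defines an operator from $X$ to $c_0$. The image of $F$ is relatively compact, so $\sup_F|p_n|\to0$.

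If $F$ contains a ball, Lemma 2.3(iii) forces $\dim X<\infty$. If $X$ is separable, choose increasing finite-dimensional subspaces $X_n$ with dense union. Any bounded sequence of functionals $p_n$ vanishing on $X_n$ is weak\* null. The Hahn–Banach theorem then gives $\sup_{x\in F}\operatorname{dist}(x,X_n)\to0$. In both situations $F$ is compact, and a sufficiently fine finite net is $\delta$-dominating.

*Case 2: $Y$ contains no copy of $c_0$.* Suppose that, for some $\delta>0$, no finite set is $2\delta$-dominating. We reach a contradiction in three steps.

(i) *Separating multipliers.* Let $P\subset F$ be a polytope. Choose a finite $E\subset P$ such that $f(E)$ is a $\delta$-net of $f(P)$. There is $x\in F$ with $E\cap D_{2\delta}(x)=\emptyset$, and hence
$$f(x)+\delta e\notin f(P)+C.$$
The set on the right is convex and has interior points. Separation gives $\mu\in\Lambda$ with $\mu f(x)+\delta\le\inf_P\mu f$.

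Starting from any $x_0\in F$, we obtain inductively $x_n\in F$ and $\mu_n\in\Lambda$ such that
$$\mu_nf(x_n)+\delta\le\inf_{P_{n-1}}\mu_nf,\qquad P_{n-1}=\operatorname{conv}\{x_0,\dots,x_{n-1}\}. \tag{3.1}$$
Let $F_0\subset F$ be the closure of $\bigcup P_n$, and let $X_0$ be its closed linear span. Let $\mu\in\Lambda$ be the weak\* limit of $(\mu_n)$ along a free ultrafilter $\mathcal U$.

(ii) *Smoothing along $X_0$.* For $0<s<1$, put $d_j=2^{-j-2}s\,x_j/R$ for $j\ge0$, so that $\sum\|d_j\|\le s/2$. On the open convex set $U=A+\frac s2\operatorname{int}B_X$, define
$$h(x)=\int f\Big((1-s)x+\sum_j\xi_jd_j\Big)\,d\xi,$$
where the $\xi_j$ are independent and uniformly distributed on $[-1,1]$. The argument of $f$ lies in $(1-s)A+sB_X\subset A$, and the integrand is continuous on a compact product space. The mapping $h$ is bounded, uniformly continuous and $C$-convex.

Fix $s$ so small that $\|h-f\|\le\delta/4$ on $A$. Then (3.1) gives
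$$\mu_nh(x_n)+\delta/2\le\inf_{P_{n-1}}\mu_nh. \tag{3.2}$$

Put $\varphi=\mu h$. We claim that the directional derivative $\varphi'(x;\cdot)$ is linear on $X_0$ for each $x\in U$. For small $\tau>0$, the quotient
$$\frac{\varphi(x+\tau d_j)+\varphi(x-\tau d_j)-2\varphi(x)}{\tau}$$
is the integral of the corresponding quotient for $\mu f$. That integrand is nonnegative, is bounded for fixed $\tau$, and decreases as $\tau\downarrow0$. Once the other coordinates are fixed, it tends to zero for all but countably many $\xi_j$, because a convex function of one variable is differentiable outside a countable set. Fubini's theorem and dominated convergence give
$$\varphi'(x;d_j)+\varphi'(x;-d_j)=0.$$
Since $\varphi'(x;\cdot)$ is continuous and sublinear, the directions with this property form a closed subspace on which it is linear. This proves the claim.

(iii) *Linearization.* Apply Lemma 2.3(i) to $\varphi$ on $F_0$ with $\kappa=\delta/(8R)$. We obtain $\bar x\in F_0$ with
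$$\varphi'(\bar x;y-\bar x)\ge-\delta/4\qquad(y\in F_0).$$
Let $S\in L(X,Y)$ be the subgradient of $h$ at $\bar x$ given by Lemma 3.1. Then $\mu S\le\varphi'(\bar x;\cdot)$, and step (ii) forces equality on $X_0$. Thus $\mu S(x_n-\bar x)\ge-\delta/4$ for all $n$.

The set $S(F-\bar x)$ is relatively compact, so $\mu_n\to\mu$ uniformly on it along $\mathcal U$. Therefore
$$\lim_{\mathcal U}\big(\mu_nh(x_n)-\mu_nh(\bar x)\big)\ge\lim_{\mathcal U}\mu_nS(x_n-\bar x)\ge-\delta/4.$$
On the other hand, $\operatorname{dist}(\bar x,P_{n-1})\to0$. By (3.2) and the continuity of $h$, the limit on the left is at most $-\delta/2$. This is a contradiction. □

**Example 3.3.** Let $X=\ell_4$, $Y=\mathbb R\times\ell_2$, $e=(1,0)$, $F=A=B_X$ and $f(x)=(0,(x_k^2)_k)$. Pitt's theorem [1] states that every operator from $\ell_p$ to $\ell_r$ is compact when $1\le r<p<\infty$. Hence every operator from $X$ to $Y$ is compact. The mapping $f$ is Lipschitz, and its range is not relatively compact.

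For the normal cone $\{(a,z):a\ge\|z^-\|_2\}$, the mapping $f$ is convex. So Theorem 3.2 cannot be strengthened to relative compactness of $f(F)$. For the cone $\{(a,z):a\ge\|z\|_2\}$, there is no finite $\frac12$-dominating set. So convexity cannot be omitted.

We next use finite dominating sets to regularize an objective.

**Lemma 3.4.** *Suppose that $(f,F)$ has a finite $\delta$-dominating set for every $\delta>0$.*

(i) *If $\omega(f,F)=0$, then $(f,F)$ is well posed.*

(ii) *For every $\varepsilon>0$, there are $f'\in\mathcal F$ arbitrarily near $f$ with $\omega(f',F)<\varepsilon$.*

*Proof.* (i) Every point of $\Gamma_\delta$ is within $\omega_\delta(f,F)$ of a given $\delta$-dominating set. Hence a sequence with $\gamma(x_n)\to0$ is totally bounded.

(ii) Let $\eta>0$ and $\delta_0=\eta\varepsilon/60$. Let $E$ be a finite $\delta_0$-dominating set, and put
$$P=\operatorname{conv}E,\qquad f_1=f+\eta\operatorname{dist}(\cdot,P)\,e.$$
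Write $\gamma_1$ for the function $\gamma$ of $(f_1,F)$. For $x\in F$, some $y\in E$ satisfies $f_1(y)=f(y)\le f(x)+\delta_0e$. Hence
$$\eta\operatorname{dist}(x,P)\le\gamma_1(x)+\delta_0. \tag{3.3}$$

Choose $p_1,\dots,p_k\in B_{X^*}$ with $\|w\|\le2\max_i|p_i(w)|$ on the span of $P$, and put $q=\sum p_i^2$. Let $f'=f_1+\kappa qe$, where $\kappa>0$ and $\kappa\sup_Aq\le\min\{\delta_0,\eta\}$. Then $f'\in\mathcal F$ and $\|f'-f\|_\infty\le(2R+1)\eta$.

Let $0<\delta\le\delta_0$, and take $x\in\Gamma_\delta$ and $y\in D_\delta(x)$ for the pair $(f',F)$. By (2.2) and (2.4), both $\gamma_1(x)$ and $\gamma_1(y)$ are at most $4\delta_0$. By (3.3), both points are within $\varepsilon/12$ of $P$. Also, (2.3) with $a=\kappa q(x-y)/4$ gives $q(x-y)\le6\delta/\kappa$. Passing to nearest points of $P$, we obtain
$$\|x-y\|\le\frac\varepsilon6+2\Big(\frac\varepsilon6+\sqrt{6\delta/\kappa}\Big).$$
Letting $\delta\to0$ gives $\omega(f',F)\le\varepsilon/2$. □

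The converse statements rest on the following lemma.

**Lemma 3.5.** *Let $F\subset X$ be bounded, and suppose that $S_0(F)$ is not relatively compact for some $S_0\in L(X,Y)$. Then there are $S\in L(X,Y)$ with $\|S\|=1$, a number $\theta>0$, and $\mu_n\in\Lambda$ such that the functionals $p_n=\mu_nS$ satisfy:*

(i) *$\inf_Fp_n<-\theta$ for all $n$;*

(ii) *if $p_n(w_n)\le-\theta/2$ for all $n$, then $(w_n)$ has a subsequence with mutual distances at least $\theta/4$.*

*Proof.* The set $\{\lambda S_0:\lambda\in\Lambda\}$ is not totally bounded for the seminorm $\sup_F|\cdot|$. Otherwise, for each $\varepsilon>0$, (2.1) would give finitely many $\lambda_i$ with
$$\|S_0x-S_0y\|\le\max_i|\lambda_iS_0(x-y)|+\varepsilon\qquad(x,y\in F),$$
and $S_0(F)$ would be totally bounded.

Hence there are $\theta>0$ and $\mu_n\in\Lambda$ with $\sup_F|(\mu_n-\mu_j)S_0|>2\theta$ for $n\ne j$. Let $\mu$ be their weak\* limit along a free ultrafilter $\mathcal U$, and put $Sx=S_0x-\mu(S_0x)e$. Then $p_n=(\mu_n-\mu)S_0$ tends to zero pointwise along $\mathcal U$, while $\sup_F|p_n|>\theta$ for all but at most one $n$.

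After replacing $S$ by $-S$ if necessary, the set of indices satisfying (i) belongs to $\mathcal U$. Keep only these indices, and rescale $S$ and $\theta$ so that $\|S\|=1$. For any finite subset of $X$, infinitely many $p_n$ satisfy $|p_n|<\theta/4$ on it. Since $\|p_n\|\le1$, the subsequence in (ii) can be chosen inductively. □

**Theorem 3.6.** *Let $F\subset A$ be nonempty, closed and convex, and assume (H). The following statements are equivalent.*

(a) *$S(F)$ is relatively compact for every $S\in L(X,Y)$.*

(b) *For every $f\in\mathcal F$ and $\delta>0$, the pair $(f,F)$ has a finite $\delta$-dominating set.*

(c) *For all $f$ in a dense $G_\delta$ subset of $\mathcal F$, the pair $(f,F)$ is well posed and $\omega(f,F)=0$.*

(d) *The pair $(f,F)$ is well posed for a dense set of $f\in\mathcal F$.*

*Proof.* Theorem 3.2 gives (a)⇒(b). Under (b), the sets $\{f:\omega(f,F)<1/n\}$ are open by (2.5) and dense by Lemma 3.4(ii). Baire's theorem and Lemma 3.4(i) give (c), which implies (d).

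Suppose that (a) fails, and take $S,\theta,\mu_n$ from Lemma 3.5. Let $f\in\mathcal F$ satisfy $\|f-S|_A\|_\infty<\theta/4$. Then $\inf_F\mu_nf<-3\theta/4$, so we can choose $w_n\in F$ with
$$\mu_nf(w_n)<\min\Big\{-\frac{3\theta}4,\ \inf_F\mu_nf+\frac1n\Big\}.$$
By (2.2), $\gamma(w_n)\to0$. Since $p_n(w_n)<-\theta/2$, this sequence has a separated subsequence. Thus $(f,F)$ is not well posed, and (d) fails. □

**Remark 3.7.** Theorem 3.6 allows the naturally quasi $K$-convex, $K$-lower semicontinuous constraints of [14], since they define closed convex sets. If $X$ is separable and $Y$ contains $c_0$, Case 1 above shows that (a) means exactly that $F$ is compact. In contrast, let $X=L^1[0,1]$ and let $Y$ be reflexive. Then every weakly compact $F$ satisfies (a), because weakly compact operators on $L^1$ map weakly compact sets to compact sets (the Dunford–Pettis theorem [1]).

## 4 Generic Stability of the Solution Set Mapping

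We now perturb the objective and the constraints together. Reflexivity is used to obtain solutions of all nearby problems.

**Lemma 4.1.** *Let $X$ be reflexive and $\pi\in M_0$.*

(i) *If $\operatorname{diam}D_\delta(x)\to0$ as $\delta\to0$ for each $x\in\Gamma(\pi)$, then $\pi$ is essential.*

(ii) *If $\omega(\pi)=0$, then $\pi$ is Hausdorff stable, and in particular essential.*

*Proof.* For any pair and any feasible $x$, the set $D_0(x)$ is weakly compact. For $\lambda\in\Lambda$, the continuous convex function $\lambda f$ attains its minimum on this set, and a minimizer is weakly efficient. Thus $D_0(x)$ always meets $\Gamma_0$.

Let $\pi'$ be $\delta$-close to $\pi$. Given $x\in\Gamma(\pi)$, choose a partner $x'$, a point $y'\in\Gamma(\pi')\cap D'_0(x')$, and a partner $y$ of $y'$. By (2.4), $y\in D_{2\delta}(x)$. Hence
$$\operatorname{dist}(x,\Gamma(\pi'))\le\delta+\sup_{y\in D_{2\delta}(x)}\|x-y\|\le\delta+\omega_{2\delta}(\pi).$$
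Conversely, any partner $x$ of a point $x'\in\Gamma(\pi')$ belongs to $\Gamma_{2\delta}$. Choosing a point of $\Gamma(\pi)\cap D_0(x)$ gives
$$\operatorname{dist}(x',\Gamma(\pi))\le\delta+\omega_{2\delta}(\pi).$$
Both assertions follow from Lemma 2.4. □

We can now prove the main result.

**Theorem 4.2.** *Under the standing assumptions of Section 2, the following statements are equivalent.*

(a) *Every bounded linear operator from $X$ to $Y$ is compact.*

(b) *For most $\pi\in M$, the set $\Gamma(\pi)$ is nonempty and compact, and $\Gamma$ is upper semicontinuous at $\pi$.*

(c) *$\Gamma$ is upper semicontinuous at each point of a dense subset of $M$.*

*If $X$ is reflexive, they are also equivalent to each of the following.*

(d) *Most problems in $M$ are stable.*

(e) *The stable problems are dense in $M$.*

*Proof.* Clearly (b)⇒(c) and (d)⇒(e)⇒(c).

*Assume (a).* By Lemma 2.3(iii), either $\dim X<\infty$ or $Y$ contains no copy of $c_0$. Thus Theorem 3.2 applies to every pair. By Lemmas 2.4 and 3.4(ii), the set
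$$Q=\{\pi\in M_0:\omega(\pi)=0\}$$
is a dense $G_\delta$ subset of $M$. Every $\pi\in Q$ is well posed by Lemma 3.4(i), so $\Gamma(\pi)$ is nonempty and compact.

Let $\pi_n\to\pi\in Q$ and $x_n'\in\Gamma(\pi_n)$. Lemma 2.4 and (2.4) give feasible points $x_n$ of $\pi$ with $\|x_n-x_n'\|\to0$ and $\gamma(x_n)\to0$. Hence a subsequence of $(x'_n)$ converges to a point of $\Gamma(\pi)$. This proves upper semicontinuity at $\pi$, and so (b) holds. If $X$ is reflexive, Lemma 4.1(ii) gives (d).

*Assume that (a) fails.* We construct a nonempty open subset of $M$ on which $\Gamma$ is nowhere upper semicontinuous. Apply Lemma 3.5 to $\frac14B_X$, noting that then $\theta<1/4$. Put
$$f_0(x)=Sx+\max\{4\|x\|-1,0\}\,e.$$
Let $\sigma_0=(0,k)$ with a constant $k\in\operatorname{int}K$. Consider any $\pi=(f,\sigma)$ with $\|f-f_0\|_\infty<\theta/4$ and with $\sigma$ so near $\sigma_0$ that $F(\sigma)=A$.

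If $\|x\|\ge1/2$, then $f_0(x)\ge(3\|x\|-1)e\ge e/2$, while $f_0(0)=0$. It follows that
$$\Gamma(\pi)\subset\tfrac12B_X. \tag{4.1}$$

Suppose that $\Gamma$ is upper semicontinuous at $\pi$. Fix $n$. Since $\inf_A\mu_nf<-3\theta/4$, Lemma 2.3(i) gives, for each $\kappa>0$, a point $v$ with $\mu_nf(v)<-3\theta/4$ that minimizes $\mu_nf+\kappa\|\cdot-v\|$ on $A$. Hence
$$v\in\Gamma(f+\kappa\|\cdot-v\|e,\sigma),\qquad p_n(v)\le\mu_nf_0(v)<-\theta/2.$$
These problems tend to $\pi$ as $\kappa\to0$. By upper semicontinuity, $\Gamma(\pi)$ cannot lie in the open half-space $\{p_n>-\theta/2\}$. Therefore
$$m_n:=\inf_{\Gamma(\pi)}p_n\in[-1/2,-\theta/2].$$

Now put $s_n=1/(n+1)$ and $f_n(x)=f((1-s_n)x)$. Then $f_n\in\mathcal F$, and $f_n\to f$ by uniform continuity. Choose $y_n\in\Gamma(\pi)$ with $p_n(y_n)<(1-s_n)m_n$, and let $w_n=y_n/(1-s_n)$. By (4.1), $w_n\in A$. Since $f_n(w_n)=f(y_n)$ and $f_n(A)\subset f(A)$, we have $w_n\in\Gamma(f_n,\sigma)$.

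However, $p_n(w_n)<m_n\le-\theta/2$, so $w_n\notin\Gamma(\pi)$. By Lemma 3.5(ii), a subsequence $(w_{n_j})$ is separated. Its complement is an open set that contains $\Gamma(\pi)$ but contains none of the sets $\Gamma(f_{n_j},\sigma)$. This contradicts upper semicontinuity. Thus (c) fails. □

Every nonzero Banach space has normal cones with interior points, for instance the cone generated by a closed ball not containing the origin. The following conclusions hold for every normal cone $C$ with interior points.

**Corollary 4.3.**

(i) *If $X$ is reflexive and $\dim Y<\infty$, then most problems are stable.*

(ii) *If $X=\ell_p$ and $Y=\ell_r$, where $1<p<\infty$ and $1\le r<\infty$, then most problems are stable if and only if $r<p$.*

(iii) *If $X$ and $Y$ are Hilbert spaces, then most problems are stable if and only if one of them is finite dimensional.*

(iv) *If $Y=C(\Omega)$ for an infinite compact Hausdorff space $\Omega$, then most problems are stable if and only if $\dim X<\infty$.*

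*In each negative case, some nonempty open subset of $M$ contains no stable problem.*

*Proof.* Apply Theorem 4.2. Parts (i) and (iii) are immediate. For (ii), use Pitt's theorem when $r<p$ and the noncompact inclusion $\ell_p\to\ell_r$ when $r\ge p$. For (iv), note that $C(\Omega)$ contains $c_0$ and use Lemma 2.3(iii). □

When noncompact operators exist, weaker forms of stability can still be generic. The proof of (i) and (ii) below uses the familiar device of Tikhonov regularization.

**Theorem 4.4.** *Under the standing assumptions, let $X$ be reflexive.*

(i) *Most problems in $M$ are essential.*

(ii) *If $X$ is superreflexive, most problems are Hausdorff stable.*

(iii) *If $X$ is separable and $Y=\ell_\infty$ has the coordinatewise order, most problems are Hausdorff stable.*

*Proof.* (i) and (ii). Choose $N$ as in Lemma 2.3(iv). Let $G_n$ be the set of $f\in\mathcal F$ such that
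$$\|f-f_0-\eta N^2e\|_\infty<\eta/n$$
for some $f_0\in\mathcal F$ and $\eta>0$. Each $G_n$ is open and dense. For such an $f$,
$$f\Big(\frac{x+y}2\Big)\le\frac{f(x)+f(y)}2-\eta\Big(\Delta(x,y)-\frac2n\Big)e.$$
By (2.3), $\Delta(x,y)\le2/n+3\delta/(2\eta)$ whenever $x\in\Gamma_\delta$ and $y\in D_\delta(x)$. Thus, for $f\in\bigcap G_n$ and every feasible set,
$$\sup\{\Delta(x,y):x\in\Gamma_\delta,\ y\in D_\delta(x)\}\to0\qquad(\delta\to0).$$
This gives the hypothesis of Lemma 4.1(i), and in the superreflexive case that of Lemma 4.1(ii). The problems in $M_0$ with $f\in\bigcap G_n$ form a dense $G_\delta$ subset of $M$.

(iii) By Lemmas 2.4 and 4.1, it suffices to approximate each $f=(f_i)\in\mathcal F$ by objectives with $\omega=0$. Take $e=(1,1,\dots)$. The $f_i$ are uniformly bounded and have a common modulus of continuity. Since $A$ is separable, a subsequence $(f_{i_l})$ converges pointwise to a uniformly continuous convex function $\varphi_0$. Put $\varphi=\varphi_0-\inf_A\varphi_0$, and choose a sequence $(a_l)$ every tail of which is dense in $A$.

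For $\eta>0$, form $f'$ by adding $\eta\varphi^2$ to every coordinate of $f$, and also adding $\eta\|\cdot-a_l\|$ to coordinate $i_l$ for each $l$. Then $f'\in\mathcal F$, and $f'\to f$ as $\eta\to0$.

Let $x\in\Gamma_\delta$ and $y\in D_\delta(x)$ for $f'$. By (2.3),
$$\eta\,(\varphi(x)-\varphi(y))^2\le6\delta.$$
Passing to the limit in $f'_{i_l}(y)\le f'_{i_l}(x)+\delta$ along indices with $a_l\to x$ gives
$$\eta\|x-y\|\le\delta+\big(1+2\eta\sup_A\varphi\big)|\varphi(x)-\varphi(y)|.$$
These two inequalities show that $\omega(f',F)=0$ for every feasible set $F$. □

**Example 4.5.** Reflexivity cannot be omitted from Theorem 4.4(i) or from the implication (a)⇒(d) of Theorem 4.2. Let $X$ be nonreflexive, $Y=\mathbb R$ and $C=\mathbb R_+$. By James' theorem [12], some $p\in X^*$ of norm one does not attain its norm. Given $f\in\mathcal F$ and $\delta>0$, choose a ball $a+rB_X\subset A$ on which $f<\inf_Af+\delta$, and put
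$$f_\delta(x)=\max\{f(x),\inf_Af+\delta\}+\delta\big(2\max\{\|x-a\|-r,0\}+p(x-a)\big).$$
The infimum of $f_\delta$ on $A$ is $\inf_Af+\delta-\delta r$, and it is not attained. Since $f_\delta\to f$, no problem with $F(\sigma)=A$ is essential. Such problems contain a nonempty open subset of $M$.

**Remark 4.6.** Theorem 4.2 determines exactly which reflexive decision spaces and normally ordered objective spaces admit a density theorem of the kind proved in [8], within the setting of Section 2. Unlike [14], it assumes convex data. The conditions in Theorem 4.4(ii) and (iii) are only sufficient. We do not know whether most problems are Hausdorff stable for every reflexive $X$ and every $Y$.
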